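# Additive and homoscedastic regression in the copula setting: rigidity and a sharp stability bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression models commonly assume additive effects, or an error that is independent of the covariates. We ask how far these assumptions are compatible with uniform marginals. Consider a copula with independent covariates whose main effects explain all but a fraction $\delta$ of the variance of the response $Y$. We prove that the digits of some mixed-radix expansion of $Y$ can be allocated to the covariates so that each main effect equals the centered contribution of its digits, up to a total squared error $O(\delta^{1/3})$. The constant is absolute, no regularity is assumed, and the exponent $\frac13$ is best possible. This is a dimension-free quantitative form of Lewis's classification of the convolution factors of the uniform law, and a Friedgut–Kalai–Naor theorem for uniform responses. For an arbitrary copula, it shows that nearly parallel quantile curves force the same digit structure on the regression function. They also force the correlation ratio to be close to an explicit compact null set that misses $(\frac14,\frac34)$.

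*Keywords:* copulas, additive regression, quantiles, stability of decompositions

*MSC 2020:* 60E05, 60E15, 62H05, 62G08

## 1. Introduction

After continuous variables are transformed to the rank scale, their joint law is a copula and the response is uniformly distributed. Kaiser and Trutschnig [7] asked what this uniformity implies for regression functions. For $(\mathbf X,Y)$ with copula $C$, they obtained sharp bounds on the deviation of $r_C(\mathbf x)=\mathbb E(Y\mid\mathbf X=\mathbf x)$ from $\frac12$ and on the average of the conditional quantile function $Q_C^\tau$. Their motivating class was that of linkages, in which the covariates are independent (see [5]). Their bounds, however, concern the size of regression functions and are the same for every copula of the covariates.

Here we study what uniformity implies for the form of regression functions. For a linkage, put $r_i(x)=\mathbb E(Y\mid X_i=x)$ and

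$$s_i=12\operatorname{Var}r_i(X_i),\qquad \delta=1-\sum_i s_i .$$

The $s_i$ are the first-order Sobol' indices [12], and $\delta$ is the fraction of variance missed by the best additive model. Which linkages have small $\delta$? And which copulas, with arbitrary covariates, have nearly parallel quantile curves, as a model with independent errors requires?

Examples with $\delta=0$ come from digits. If $X_1$ determines the binary digits of $Y$ in odd positions and $X_2$ those in even positions, then $Y$ is additive and $(s_1,s_2)=(\frac45,\frac15)$. The radix may also change from one position to the next. Our main result says that every nearly additive linkage is close to such an example. There is an allocation of digits, with centered contributions $g_{\Lambda_i}(Y)$, such that

$$\sum_i\mathbb E\big(r_i(X_i)-\tfrac12-g_{\Lambda_i}(Y)\big)^2\le \mathrm{const}\cdot\delta^{1/3}.$$

The constant does not depend on the dimension, and the exponent cannot be increased. Treating the quantile level as a further covariate then answers the second question.

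The exact case is classical. Lewis [9] determined all convolution factors of the uniform law; see also Tortrat [13] and Gabardo and Lai [4]. Discrete versions are due to Krasner and Ranulac [8] and de Bruijn [2]. From the exact theory we borrow the idea of dividing the integer zeros of the Fourier transform between two factors. Qualitative stability of decompositions, and rates for laws such as the normal and the Poisson, are treated in [10]. The best approximation of a discrete uniform law by the sum of two $n$-sided dice is found in [1]. We know of no earlier stability rate for Lewis's theorem, even for two summands.

For a two-valued response, the corresponding statement is the theorem of Friedgut, Kalai and Naor [3]. It was extended to general independent summands by Jendrej, Oleszkiewicz and Wojtaszczyk [6] and by Rubinstein and Safra [11]. As in [11], we reduce to two summands by grouping. In the two-valued case an exact solution depends on a single variable, whereas here it may have infinitely many layers. An iteration that loses a constant factor at each digit would therefore destroy the exponent. We avoid this loss by comparing every digit boundary directly with the endpoints of $[0,1]$.

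Section 2 introduces digit partitions and two auxiliary lemmas. Section 3 proves the stability theorem and its sharpness, and Section 4 treats quantile regression.

## 2. Notation and Preliminaries

Let $\mathcal C^d$ be the family of $d$-dimensional copulas and $\mathcal C^d_\Pi$ the subfamily whose first $d-1$ coordinates are independent. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb P)$, and $F^\circ=F-\mathbb EF$. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. The Wasserstein distance

$$d_1(F,G)=\int_{\mathbb R}|\mathbb P(F\le x)-\mathbb P(G\le x)|\,dx$$

does not increase when an independent variable is added to both arguments.

The variable $Y$ is always uniform on $[0,1]$. With $e(x)=e^{2\pi \mathrm ix}$ and $m\in\mathbb Z$, set

$$\varphi_F(m)=\mathbb E\,e(-mF),\qquad \widehat F(m)=\mathbb E[F\,e(-mY)],\qquad \|F\|_{\ge M}^2=\sum_{|m|\ge M}|\widehat F(m)|^2 .$$

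For $\Lambda\subseteq\mathbb N=\{1,2,\dots\}$ define, as an $L^2$-convergent series,

$$g_\Lambda(y)=-\sum_{m\in\Lambda}\frac{\sin 2\pi my}{\pi m}.$$

We also write $g_\Lambda$ for the random variable $g_\Lambda(Y)$. Then $\widehat g_\Lambda(m)=\mathrm i/(2\pi m)$ if $|m|\in\Lambda$, and all other coefficients vanish. In particular $g_{\mathbb N}=Y-\frac12$ and $g_{N\mathbb N}=(\{NY\}-\frac12)/N$, where $\{\cdot\}$ is the fractional part.

A *chain* is a sequence $1=N_0<N_1<\cdots$ of integers, each dividing the next, which is either infinite or terminated by the symbol $\infty$. Its *levels* are $\Gamma_l=N_{l-1}\mathbb N\setminus N_l\mathbb N$, where $\infty\mathbb N=\emptyset$. Put $Y_l=\lfloor N_lY\rfloor/N_l$, and $Y_l=Y$ if $N_l=\infty$. Then

$$g_{\Gamma_l}=(Y_l-Y_{l-1})^\circ,\qquad 12\|g_{\Gamma_l}\|^2=N_{l-1}^{-2}-N_l^{-2}.$$

Thus $g_{\Gamma_l}$ is the centered contribution of the $l$-th digit of $Y$, and these variables are independent. A *digit set* is a union of levels of some chain. A *digit partition* $(\Lambda_1,\dots,\Lambda_k)$ is a partition of $\mathbb N$ into possibly empty unions of levels of one chain.

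The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $1\le T\le\infty$.*

1. *A coloring $\sigma:\mathbb N\cap[1,T]\to\{1,\dots,k\}$ extends to a digit partition if and only if, for every $N\le T$, the multiples $m\le T$ of $N$ with $\sigma(m)\ne\sigma(N)$ are all divisible by the smallest of them. In particular, $\sigma$ extends if each color class is the restriction of a digit set.*
2. *If two digit sets $\Lambda,\Lambda'$ agree on $[1,T]$, then $\|g_{\Lambda\triangle\Lambda'}\|\le1/T$.*

**Lemma 2.** *Let $M\ge1$.*

1. *If $|F|\le1$ and $\|\operatorname{dist}(S-Y,\mathbb Z)\|\le\varepsilon$, then*
$$\sum_{|m|<2M}\big|\mathbb E[F\,e(-mS)]-\widehat F(m)\big|^2\lesssim M^2\varepsilon^2 .$$
2. *If $\Phi:\mathbb R^2\to\mathbb R$ is $L$-Lipschitz and $\Lambda\subseteq\mathbb N$, then $\|\Phi(g_\Lambda,g_{\Lambda^c})\|_{\ge M}\le LM^{-1/2}$.*

## 3. Mean Regression

For a linkage, the main effects $Z_i=r_i(X_i)-\frac12$ are independent and centered. Their sum is the orthogonal projection of $Y-\frac12$ onto the additive functions, so

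$$\Big\|Y-\tfrac12-\sum_iZ_i\Big\|^2=\frac{\delta}{12}.\tag{1}$$

We therefore study independent summands whose sum is close to $Y$. A single frequency already gives an explicit obstruction.

**Lemma 3.** *Let $Z_1,\dots,Z_k$ be independent and centered, with $s_i=12\|Z_i\|^2\le\frac34$ for all $i$. Then*

$$12\Big\|Y-\tfrac12-\sum_iZ_i\Big\|^2\ge\frac3{\pi^2}\prod_i\cos^2\big(\pi\sqrt{s_i/3}\big).$$

*Proof.* For $0<x_0\le\pi/2$, differentiation shows that $\cos x+x^2\sin x_0/(2x_0)$ is minimal at $\pm x_0$. Taking $x=2\pi Z_i$ and $x_0=2\pi\|Z_i\|$ gives $|\varphi_{Z_i}(1)|\ge\cos(\pi\sqrt{s_i/3})$. On the other hand, $\varphi_Y(1)=0$ implies $\prod_i|\varphi_{Z_i}(1)|\le2\pi\|Y-\frac12-\sum_iZ_i\|$. ∎

### 3.1. Dividing the frequencies between two summands

We need a hypothesis that survives the removal of leading digits. For $0<H\le1$, call $(A,B,Y)$ an *$H$-triple* if $A$ and $B$ are independent, $|A|,|B|\le3$, and $S=A+B$ satisfies

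$$\mathbb E|S-Y|\le H,\qquad \varepsilon_0:=\|\operatorname{dist}(S-Y,\mathbb Z)\|\le H^{3/2}.$$

Then $\|S-Y\|^2\le7H$. Fix a partition $\mathbb N=\Lambda_A\cup\Lambda_B$ with $|\widehat A|\ge|\widehat B|$ on $\Lambda_A$ and $|\widehat B|\ge|\widehat A|$ on $\Lambda_B$. Write $\mu_m=\min\{|\widehat A(m)|,|\widehat B(m)|\}$ and $\widetilde F(m)=\mathbb E[F\,e(-mS)]$.

**Lemma 4 (splitting).** *For every $H$-triple,*

$$\eta^2:=\|A^\circ-g_{\Lambda_A}\|^2+\|B^\circ-g_{\Lambda_B}\|^2\lesssim H,\qquad\sum_{m\ge1}\frac{\mu_m}m\lesssim H.\tag{2}$$

*Moreover, let $F=f_1(A)$ and $G=f_2(B)$, where $f_1,f_2:\mathbb R\to[-1,1]$ are $L$-Lipschitz and $L\ge1$. Then for $t>0$,*

$$\sum_{m\ne0}\min\{1,(mt)^{-2}\}\,|\widehat F(m)\widehat G(m)|\lesssim LH^{3/2}t^{-1/2}+L^2H^3t^{-2}.\tag{3}$$

*Proof.* Independence gives the identity $\widetilde F\,\widetilde G=\widetilde 1\cdot\widetilde{FG}$. By Lemma 2(2), each of $\|F\|_{\ge M}$, $\|G\|_{\ge M}$ and $\|FG\|_{\ge M}$ is $\lesssim L(\eta+M^{-1/2})$. Since $\widehat1(m)=0$ for $m\neq0$, Lemma 2(1) and the Cauchy–Schwarz inequality yield

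$$\sum_{M\le|m|<2M}|\widehat F\widehat G|\lesssim M\varepsilon_0\big(L\eta+LM^{-1/2}+M\varepsilon_0\big).\tag{4}$$

Take $F=A/3$ and $G=B/3$, and sum over dyadic $M\le1/H$. This gives

$$\sum_{1\le m\le1/H}|\widehat A\widehat B|\lesssim H+\eta\sqrt H .$$

Bessel's inequality gives $\sum\mu_m^2\le\eta^2$. Since $|\widehat Y(m)|=1/(2\pi m)$, we also have

$$\frac{\mu_m}{2\pi m}\le2|\widehat A(m)\widehat B(m)|+\mu_m|\widehat{S-Y}(m)|.$$

Use this for $m\le1/H$, and use Cauchy–Schwarz directly for $m>1/H$. The result is $\sum\mu_m/m\lesssim H+\eta\sqrt H$. Expanding the squares, with $\langle A^\circ,B^\circ\rangle=0$, we find

$$\eta^2=\|(S-Y)^\circ\|^2+2\langle A,g_{\Lambda_B}\rangle+2\langle B,g_{\Lambda_A}\rangle\lesssim H+\eta\sqrt H .$$

This proves (2).

For $M\le1/H$, the right side of (4) is now $\lesssim LH^{3/2}M^{1/2}$. These blocks give the first term of (3). The frequencies $|m|>1/H$ contribute at most $(H/t)^2\|F\|_{\ge1/H}\|G\|_{\ge1/H}\lesssim L^2H^3t^{-2}$. ∎

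**Lemma 5 (first digit).** *There is an absolute $c_1\in(0,1)$ such that the following holds for every $H$-triple with $M_0:=c_1H^{-1/2}\ge1$.*

1. *If $m\in\Lambda_A$ and $m\le M_0$, then $|\varphi_B(m)|\ge1/(60m)$ and $|\varphi_A(m)|\le400\,\varepsilon_0m^2$.*
2. *Suppose $1\in\Lambda_A$, and let $n=\inf\Lambda_B\le\infty$. Then $\operatorname{Var}B\lesssim\min\{n,M_0\}^{-2}$ and $\Lambda_B\cap[1,M_0]\subseteq n\mathbb N$.*

*Both statements also hold with $A$ and $B$ interchanged.*

*Proof.* (1) For small $c_1$,

$$3|\varphi_B(m)|\ge|\widetilde A(m)|\ge\tfrac12\Big(\frac1{2\pi m}-H\Big)-6\pi m\varepsilon_0\ge\frac1{20m}.$$

The second bound follows from $|\varphi_A(m)\varphi_B(m)|\le2\pi m\varepsilon_0$.

(2) Put $n'=\min\{n,\lfloor M_0\rfloor+1\}$. Let $\mathcal J$ be a Jackson kernel of degree less than $n'$. This is an even, nonnegative trigonometric polynomial with integral $1$ and $\int_{-1/2}^{1/2}u^2\mathcal J(u)\,du\lesssim n'^{-2}$.

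The function $q(x)=\operatorname{dist}(x,\mathbb Z)^2$ has mean $\frac1{12}$ and Fourier coefficients $O(m^{-2})$. It satisfies $(q*\mathcal J)(x)\le x^2+O(n'^{-2})$ on $\mathbb R$. By part (1),

$$\operatorname{Var}A\ge\mathbb E(q*\mathcal J)(A^\circ)-O(n'^{-2})\ge\tfrac1{12}-O(\varepsilon_0n'+n'^{-2}).$$

Since $\operatorname{Var}A+\operatorname{Var}B\le\frac1{12}+O(H)$, we obtain $\operatorname{Var}B\lesssim n'^{-2}$. The implied constant does not depend on $c_1$.

Suppose now that $m\le M_0$ is the least element of $\Lambda_B\setminus n\mathbb N$, and put $\nu=m-n$. By minimality, $\nu\in\Lambda_A$, and $\nu$ is not a sum of two elements of $\Lambda_B$. Hence, for $g=g_{\Lambda_B}$, every term of

$$\widehat{g^2}(\nu)=-\sum_{\substack{a+a'=\nu\\ |a|,|a'|\in\Lambda_B}}\frac1{4\pi^2aa'}$$

is positive. The term $(a,a')=(m,-n)$ gives $\widehat{g^2}(\nu)\gtrsim1/(mn)$.

On the other hand, let $F=(B^\circ)^2$. The variance bound, (2) and part (1) give

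$$\mathbb E|g^2-F|\lesssim\frac{\sqrt H}n,\qquad|\widehat F(\nu)-\widetilde F(\nu)|\lesssim\frac{m\varepsilon_0}n,\qquad|\widetilde F(\nu)|\le|\varphi_A(\nu)|\operatorname{Var}B\lesssim\frac{m^2\varepsilon_0}{n^2}.$$

Therefore $1\lesssim m\sqrt H+m^3H^{3/2}\lesssim c_1$, which is impossible for small $c_1$. ∎

### 3.2. Recovering the digits of the response

In this subsection $A$ and $B$ are independent, $|A|,|B|\le1$, and $R=A+B-Y$ satisfies $\|R\|\le\varepsilon$, where $\varepsilon>0$. For a small absolute constant $c$, set

$$T=c\,\varepsilon^{-1/3},\qquad N_*=c^4\varepsilon^{-1/3},\qquad u_0=\frac1{1000N_*}.$$

Note that $N_*T^{-4}=\varepsilon$ and $\varepsilon N_*^3=c^{12}$. We assume $N_*\ge1$. The implied constants in this subsection depend neither on $c$ nor on the number of digits considered.

Add opposite constants to $A$ and $B$ so that $\mathbb P(B<0)\le\varepsilon\le\mathbb P(B\le0)$; now $|A|,|B|\le2$. Choose $\ell_B$ with $\mathbb P(B>\ell_B)\le\varepsilon\le\mathbb P(B\ge\ell_B)$, and put $\ell_A=1-\ell_B$. By independence, both $\varepsilon\,\mathbb P(A<-u)$ and $\varepsilon\,\mathbb P(A>\ell_A+u)$ are at most $\mathbb P(|R|>u)\le\varepsilon^2u^{-2}$. As $B$ is bounded, it follows that

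$$\mathbb P(Z<-u)+\mathbb P(Z>\ell_Z+u)\lesssim\varepsilon u^{-2}\qquad(Z\in\{A,B\},\ u>0).\tag{5}$$

Consider the beginning $1=N_0<\dots<N_j\le N_*$ of a chain, together with *owners* $O_1,\dots,O_{j+1}$ alternating between $A$ and $B$. Call it *admissible* if

$$|\varphi_{O_l}(m)|\le400\,\varepsilon m^2\tag{6}$$

holds for all $l\le j$ and $m\in\Gamma_l\cap[1,T]$, and also for $l=j+1$ and $m=N_j$. Initial segments of an admissible sequence are admissible. We fix an admissible sequence with $j\ge1$.

Put $b_l=1/N_l$. Let $\xi_l$ be uniform on $b_l\mathbb Z\cap[0,b_{l-1})$, independently of everything else. For $Z\in\{A,B\}$, denote the other summand by $\bar Z$ and define

$$D_Z^l=\sum_{r\le l,\ O_r=Z}\xi_r,\qquad\ell_Z^l=\ell_Z-\max\mathcal D_Z^l,\qquad I_Z^l=[-u_0,\ell_Z^l+u_0],$$

where $\mathcal D_Z^l$ is the set of values of $D^l_Z$. Each point of $b_l\mathbb Z\cap[0,1)$ is uniquely a sum of points of $\mathcal D_A^l$ and $\mathcal D_B^l$. In particular, $\ell_A^l+\ell_B^l=b_l$.

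Fix a smooth probability density $\omega$ supported in $[-\frac14,\frac14]$. A *$u$-smoothed arc* is the convolution of $u^{-1}\omega(\cdot/u)$ with the indicator of an arc of $\mathbb R/\mathbb Z$.

**Lemma 6 (near periodicity).** *Let $1\le l\le j$, $u_0\le u\le b_l$ and $Z\in\{A,B\}$. Put*

$$W=Z+D^l_{\bar Z},\qquad\beta=\varepsilon\big(u^{-2}+2^{-(j-l)/2}b_lu^{-3}\big).$$

*Then for every $x\in b_l\mathbb Z$:*

1. *$|\mathbb E\chi(W+x)-\mathbb E\chi(W)|\lesssim\beta$ for every $u$-smoothed arc $\chi$;*
2. *$\mathbb P(W\in x+\mathcal G+\mathbb Z)\lesssim\beta$, where $\mathcal G$ is the possibly empty interval $(u-\ell^l_{\bar Z},-u)$.*

*Proof.* Since $\varphi_{\xi_r}$ vanishes on $\Gamma_r$, condition (6) gives

$$|\varphi_W(m)|\le400\,\varepsilon m^2\qquad(|m|\le T,\ N_l\nmid m).\tag{7}$$

Apply (7) with $l=j$ to the Fejér kernel of degree $N_j-1$. As $\varepsilon N_j^3\le1$, the variable $Z+D_{\bar Z}^j$ gives mass $\lesssim b_j$ to every arc of length $b_j$.

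The increment $D^j_{\bar Z}-D^l_{\bar Z}$ is independent of $W$. Because the owners alternate, it vanishes with probability at least $2^{(j-l-1)/2}b_j/b_l$. So $W$ gives mass $\lesssim2^{-(j-l)/2}b_l$ to arcs of length $b_j$, and hence

$$\mathbb P(W\in\text{any given arc of length }u)\lesssim uN_*2^{-(j-l)/2}b_l .\tag{8}$$

Let $\psi$ be a fixed Schwartz function whose Fourier transform equals $1$ near $0$ and vanishes outside $[-1,1]$. Put $\chi_T=\chi*(T\psi(T\,\cdot))$. The Fourier coefficients of $\chi$ are $\lesssim|m|^{-1}(1+u|m|)^{-3}$. Multiples of $N_l$ do not contribute to $\mathbb E\chi_T(W+x)-\mathbb E\chi_T(W)$, so by (7) this difference is $O(\varepsilon u^{-2})$.

The derivative $\chi^{(4)}$ is $O(u^{-4})$ and is supported on two arcs of length $u$. Taylor's formula and (8) give

$$\sup_z\mathbb E|\chi-\chi_T|(W+z)\lesssim T^{-4}\sup_z\mathbb E|\chi^{(4)}(W+z)|\lesssim\varepsilon\,2^{-(j-l)/2}b_lu^{-3}.$$

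This proves (1).

For (2), choose $\chi$ equal to $1$ on $\mathcal G+\mathbb Z$ and equal to $0$ at distance at least $u/2$ from this set. It vanishes on $[-u/2,\,1-\ell_{\bar Z}^l+u/2]$. By (5), $W$ lies in that interval except with probability $O(\varepsilon u^{-2})$. Thus $\mathbb E\chi(W)\lesssim\beta$, and (1) transfers this bound to all translates. ∎

Since $W\equiv Z$ modulo $b_l$, summing part (2) over $N_l$ translates yields

$$\mathbb P\big(Z\notin[-u,\ell_Z^l+u]+b_l\mathbb Z\big)\lesssim\varepsilon\big(N_lu^{-2}+2^{-(j-l)/2}u^{-3}\big).\tag{9}$$

For $u=u_0$ this probability is $O(c^{12})$, hence less than $0.01$ for small $c$. In particular, $I_Z^l$ is not empty. If its length were at most $b_l/3$, we would have $|\varphi_Z(N_l)|\ge0.99\cos(\pi/3)-0.01$. For $Z=O_{l+1}$ this contradicts (6). As $u_0\le b_l/1000$, we conclude that

$$\ell^l_{O_{l+1}}\ge0.33\,b_l.\tag{10}$$

Call the intervals $x+I_Z^l$, $x\in\mathcal D_Z^l$, the *$l$-clusters* of $Z$. In passing from $l-1$ to $l$, the clusters of $O_{l+1}$ do not change. Each cluster of $O_l$ keeps its endpoints and is split by gaps, whose length lies in $[0.32\,b_l,b_l]$ by (10).

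Let $\rho_Z^l\in\mathcal D_Z^l$ label the $l$-cluster nearest to $Z$, with ties resolved to the left. Define

$$K_l=\rho_A^l+\rho_B^l,\qquad\Delta_l=|R|+\sum_{Z\in\{A,B\}}\operatorname{dist}(Z,\rho_Z^l+I_Z^l).$$

Then $K_0=0$, and $K_l-K_{l-1}\in[0,b_{l-1})$ is the increment of the label of $O_l$. Furthermore,

$$-2u_0-\Delta_l\le Y-K_l\le b_l+2u_0+\Delta_l.\tag{11}$$

Our aim is to show that $K_l$ is close to $Y_l$, first in distribution and then in mean. Put $\theta=1/200$.

**Lemma 7.** *For $1\le l\le j$,*

$$\mathbb E[\Delta_l^p;\ \Delta_l>\theta b_l]\lesssim\varepsilon N_l^{3-p}\quad(p=0,1,2),\qquad d_1(K_l,Y_l)\lesssim\varepsilon N_l^2 .$$

*Proof.* Suppose $Z$ has distance more than $u\ge u_0$ from its $l$-clusters. Then either one of the events in (5) occurs, or the event in (9) occurs at a level $r\le l$ with $b_r>u$. Summing the two geometric series over $r$, and using that $\Delta_l$ is bounded, we get

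$$\mathbb P(\Delta_l>u)\lesssim\varepsilon u^{-3}\qquad(u\ge3u_0).$$

Since $\theta b_l\ge5u_0$, integration gives the first assertion.

For the second, write $N=N_l$ and $b=b_l$, and suppose that $O_l=A$. We first show that

$$w_l:=d_1(\rho_A^l+D_B^l,Y_l)\lesssim\varepsilon N^2.\tag{12}$$

Let $W=A+D_B^l$. The points $z_\nu=\nu b-\ell_B^l/2$ are the midpoints of the gaps of $I_A^l+b\mathbb Z$. For $0<\nu<N$, let $\chi$ be the $(b/10)$-smoothed arc $[z_0,z_\nu]$. The average of its $N$ translates by multiples of $b$ is identically $\nu b$. Lemma 6(1) therefore gives $\mathbb E\chi(W)=\nu b+O(\varepsilon N^2)$.

We have $\chi(W)=\mathbf 1\{W\le z_\nu\}$ unless $W\notin[z_0,z_N]$ or $W$ lies within $b/40$ of $z_0$ or $z_\nu$ modulo $1$. By (5), (10) and Lemma 6(2), these exceptions have probability $O(\varepsilon N^2)$. Hence

$$\mathbb P(W\le z_\nu)=\nu b+O(\varepsilon N^2).$$

The events $\{W\le z_\nu\}$ and $\{\rho_A^l+D_B^l<\nu b\}$ differ only if $z_\nu$ separates $W$ from $\rho_A^l+D_B^l+I_A^l$. The number of such $\nu$ is $\lesssim N\Delta_l\mathbf 1\{\Delta_l>\theta b\}$. Summing over $\nu$ and multiplying by $b$ proves (12).

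The variables $\rho_A^l$ and $\rho_A^{l-1}+\xi_l$ give equal mass to each block $[x,x+b_{l-1})$ with $x\in\mathcal D_A^{l-1}$. The translates of these blocks by points of $\mathcal D_B^l=\mathcal D_B^{l-1}$ are disjoint. Adding $D_B^l$ therefore leaves their $d_1$-distance unchanged, and

$$d_1(\rho_A^l,\rho_A^{l-1}+\xi_l)\le w_l+d_1(Y_l,\rho_A^{l-1}+D_B^l+\xi_l)\le w_l+w_{l-2},$$

where $w_0=w_{-1}=0$. For $l\ge2$, the last step uses $\rho_A^{l-1}=\rho_A^{l-2}$ and $D_B^l=D_B^{l-2}+\xi_{l-1}$. Since $\rho_B^l=\rho_B^{l-1}$ is independent of $A$, we obtain

$$d_1(K_l,Y_l)\le w_l+w_{l-2}+d_1(K_{l-1},Y_{l-1}).$$

Summing over the levels completes the proof. ∎

The next lemma is the central step. A function of $A$ and a function of $B$ have almost disjoint spectra, so their increments are almost orthogonal. We choose them so that every crossing of a given digit boundary contributes negatively to the inner product of the increments. Essentially the only positive contribution is the single jump from $1$ back to $0$. This leaves room for just one crossing.

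**Lemma 8 (single crossing).** *For $1\le l\le j$,*

$$N_l\,\mathbb E|K_l-Y_l|\lesssim\varepsilon^{2/3}N_l^{5/3}+\varepsilon N_l^3 .$$

*Proof.* Drop the index $l$ from $N,b,K,\Delta$, and suppose that $O_l=A$. We have

$$N\,\mathbb E|K-Y_l|=\sum_{y_0\in b\mathbb Z\cap(0,1)}\mathbb P\big(\{K\ge y_0\}\triangle\{Y\ge y_0\}\big).\tag{13}$$

The terms with $y_0\in b_{l-1}\mathbb Z$ add up to $N_{l-1}\mathbb E|K_{l-1}-Y_{l-1}|$. Since $N_l\ge2N_{l-1}$, it suffices to bound the sum of the other terms by $O(\varepsilon^{2/3}N^{5/3}+\varepsilon N^3)$.

Fix $y_0\notin b_{l-1}\mathbb Z$, and write $y_0=x_A+x_B$ with $x_Z\in\mathcal D_Z^l$. The corresponding representation of $y_0-b$ is $(x_A-b)+x_B$.

*(i) Test functions.* Let $f_1$ rise linearly from $0$ to $1$ on $[x_A-0.2b,\,x_A-0.1b]$. Let $f_2$ do the same on $[x_B+0.1b,\,x_B+0.2b]$. Extend both by constants, and put $F=f_1(A)$ and $G=f_2(B)$. Define

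$$V=\begin{cases}\mathbf 1\{K\ge y_0\},&|Y-y_0|\le0.01b,\\ \mathbf 1\{Y\ge y_0\},&\text{otherwise.}\end{cases}$$

By (11), $V=\mathbf 1\{K\ge y_0\}$ whenever $\Delta\le\theta b$.

Suppose that $\Delta\le\theta b$ and $|Y-y_0|\le0.02b$. Then $K\in\{y_0-b,y_0\}$. If $K=y_0$, then $A\ge x_A-0.01b$, and so $B\le x_B+0.04b$. If $K=y_0-b$, then (10) gives $A\le x_A-0.32b$, and so $B\ge x_B+0.29b$. In both cases,

$$(F,G)=(V,1-V).\tag{14}$$

Let $p=p(y_0)$ be the probability of the exceptional event

$$\mathcal B=\{\Delta>\theta b,\ |Y-y_0|<b/2\}\cup\{|R|>\theta b\}.$$

Lemma 7 and Chebyshev's inequality give $\sum_{y_0}p(y_0)\lesssim\varepsilon N^3$.

Let primes denote an independent copy. If $|Y-Y'|\le\theta b$ and neither copy is exceptional, then

$$(F-F')(G-G')\le-\mathbf 1\{V\ne V'\}.\tag{15}$$

Indeed, if $V\ne V'$, then (14) applies to both copies. It remains to exclude a positive product. In that case $A-A'$ and $B-B'$ have the same sign, so $|A-A'|+|B-B'|\le3\theta b$. Hence $A$ and $B$ are within $3\theta b$ of the intervals on which $f_1$ and $f_2$ rise. By (10) this forces $\Delta>\theta b$. It also forces $|Y-y_0|<b/2$, so the first copy is exceptional, a contradiction.

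*(ii) Counting crossings.* Put $t=c_2((N\varepsilon)^{2/3}+p)$, where $c_2$ is a large absolute constant. We claim that some $y_1$ satisfies

$$\mathbb P(V\ne\mathbf 1\{Y\ge y_1\})\le4t.\tag{16}$$

If $t>\theta b$, take $y_1=y_0$. Otherwise let $\kappa$ be the $1$-periodization of $t^{-1}(1-|s|/t)_+$, and set

$$\mathcal E=\mathbb E[\kappa(Y-Y')(F-F')(G-G')].$$

Since $\mathbb E[FG]=\mathbb EF\,\mathbb EG$,

$$\mathcal E=-2\sum_{m\ne0}\Big(\frac{\sin\pi mt}{\pi mt}\Big)^2\widehat F(m)\overline{\widehat G(m)}.$$

Apply (3) with $H=\varepsilon^{2/3}$ and $L=10N$. For large $c_2$, it gives $|\mathcal E|+4p\le t/16$.

The pairs with $|Y-Y'|\ge1-t$ have total $\kappa$-weight $2\int_0^ts\kappa(s)\,ds=t/3$. The pairs with an exceptional copy have weight at most $2p$. Thus (15) implies

$$\mathcal E\le\tfrac t3+4p-\mathcal Q,\qquad\mathcal Q=\mathbb E[\kappa(Y-Y');\ V\ne V',\ |Y-Y'|\le t].$$

Let $v(y)=\mathbb E(V\mid Y=y)$, extended by $0$ to the left and by $1$ to the right. Since $\int(v(y+s)-v(y))\,dy=s$,

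$$\mathcal Q=\tfrac t3+4\int_0^t\kappa(s)\int_{\mathbb R}v(y)(1-v(y+s))\,dy\,ds .$$

The two terms $t/3$ cancel, so the last summand is at most $t/16$.

Divide $\mathbb R$ into consecutive cells of length $t/4$, and let $v_i$ be the average of $v$ on cell $i$. As $\kappa\ge1/(2t)$ on $[0,t/2]$, we get

$$\sum_iv_i(1-v_{i+1})\le\tfrac12 .$$

A sequence of independent Bernoulli variables with means $v_i$ is therefore nondecreasing with probability at least $\frac12$. Let $i_0$ be a median of the position of its first $1$, conditionally on this event. Then $\prod_{i<i_0}(1-v_i)\ge\frac14$ and $\prod_{i\ge i_0}v_i\ge\frac14$. Consequently,

$$\sum_{i<i_0}v_i+\sum_{i\ge i_0}(1-v_i)\le2\log4 .$$

This proves (16), with $y_1$ the left endpoint of cell $i_0$.

*(iii) Locating the crossing.* Put $\alpha=4t+\mathbb P(V\ne\mathbf 1\{K\ge y_0\})$. By (16), the events $\{K\ge y_0\}$ and $\{Y\ge y_1\}$ differ with probability at most $\alpha$. The term of (13) at $y_0$ is therefore at most

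$$2\alpha+|\mathbb P(K<y_0)-y_0|.$$

We sum over $y_0$. The values of $t$ add up to $O(\varepsilon^{2/3}N^{5/3}+\varepsilon N^3)$. By (11), the number of $y_0$ with $V\ne\mathbf 1\{K\ge y_0\}$ is $\lesssim N\Delta\mathbf 1\{\Delta>\theta b\}$. The terms $|\mathbb P(K<y_0)-y_0|$ add up to at most $Nd_1(K,Y_l)$. By Lemma 7, these last two contributions are both $O(\varepsilon N^3)$. ∎

### 3.3. The stability bound and its sharpness

**Proposition 9 (two summands).** *Let $A,B$ be independent, with $|A|,|B|\le1$ and $\|A+B-Y\|\le\varepsilon$, where $0<\varepsilon\le3$. Then there is a digit set $\Lambda$ such that*

$$\|A^\circ-g_\Lambda\|^2+\big|\operatorname{Var}A-\|g_\Lambda\|^2\big|\lesssim\varepsilon^{2/3}.$$

*Proof.* We use the setting of Section 3.2. If $N_*<1$, then $\varepsilon>c^{12}$ and the assertion is trivial. Otherwise, Lemma 5(1) shows that the sequence consisting of $N_0=1$ is admissible for a suitable $O_1$. Choose an admissible sequence of maximal length $j$, and put $N=N_j$.

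*(i) Removing the known digits.* For $Z\in\{A,B\}$, let $Z^*=N(Z-\rho_Z^j)$ if this number lies in $[-3,3]$, and let $Z^*$ be its fractional part otherwise. Put $Y^*=N(Y-Y_j)$. For $j=0$, we take $\rho_Z^0=0$, so nothing changes.

The variables $A^*,B^*$ are independent, $Y^*$ is uniform, and $\varphi_{Z^*}(m)=\varphi_Z(Nm)$. Moreover, $A^*+B^*-Y^*\equiv NR$ modulo $1$. If $j\ge1$, then on $\{\Delta_j\le b_j\}$,

$$A^*+B^*-Y^*=NR+N(Y_j-K_j).$$

By Lemmas 7 and 8, and since $N\le\varepsilon^{-1/3}$, the triple $(A^*,B^*,Y^*)$ is an $H$-triple with

$$H=c_3\,\varepsilon^{2/3}N^2,\qquad\varepsilon_0\le N\varepsilon.$$

Here $c_3\ge1$ depends on neither $j$ nor $c$. We may therefore fix $c\le c_1c_3^{-1/2}$. This ensures $M_0\ge T/N\ge1$ in Lemma 5, and in particular $H\le1$. From now on, implied constants may involve $c$.

Suppose that $O_{j+1}=A$. By (6), $|\varphi_{A^*}(1)|\le400c^{12}<1/60$, so Lemma 5(1) forces $1\in\Lambda_{A^*}$. Let $n=\inf\Lambda_{B^*}$. If $nN\le N_*$, then the two parts of Lemma 5 show that appending $N_{j+1}=nN$ preserves admissibility. Thus $nN>N_*$ by maximality, and Lemma 5(2) gives

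$$\operatorname{Var}(B^*/N)\lesssim N_*^{-2}\lesssim\varepsilon^{2/3}.$$

The variables $B^*/N$ and $B-\rho_B^j$ can differ only if $j\ge1$ and $\Delta_j>b_j$, and then by $O(\Delta_j)$. By Lemma 7,

$$\operatorname{Var}(B-\rho_B^j)\lesssim\varepsilon^{2/3}+\varepsilon N\lesssim\varepsilon^{2/3}.$$

*(ii) Summing over the digits.* Terminate the chain with $N_{j+1}=\infty$, and let $\Lambda$ be the union of the levels owned by $A$. By (11), $|K_l-Y_l|\le2b_l+\Delta_l$. Lemmas 7 and 8 therefore give

$$\|K_l-Y_l\|^2\lesssim b_l\,\mathbb E|K_l-Y_l|+\mathbb E[\Delta_l^2;\ \Delta_l>b_l]\lesssim\varepsilon^{2/3}N_l^{-1/3}+\varepsilon N_l .$$

Now $\rho_B^j$ is the sum of $K_l-K_{l-1}$ over the levels owned by $B$. The variable $g_{\Lambda^c}$ is the centered sum of $Y_l-Y_{l-1}$ over the same levels. Hence

$$\|B^\circ-g_{\Lambda^c}\|\le\|(B-\rho_B^j)^\circ\|+2\sum_{l=1}^j\|K_l-Y_l\|\lesssim\varepsilon^{1/3}+\sqrt{\varepsilon N_*}\lesssim\varepsilon^{1/3}.$$

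Since $(A^\circ-g_\Lambda)+(B^\circ-g_{\Lambda^c})=R^\circ$, the same bound holds for $\|A^\circ-g_\Lambda\|$. The case $O_{j+1}=B$ is symmetric.

*(iii) The variance.* By independence and orthogonality,

$$\operatorname{Var}A-\|g_\Lambda\|^2=\langle A,g_{\Lambda^c}\rangle-\langle B,g_\Lambda\rangle+O(\varepsilon).$$

Let $\Lambda_A,\Lambda_B$ belong to the $\varepsilon^{2/3}$-triple $(A,B,Y)$. Then

$$\langle A,g_{\Lambda^c}\rangle=\langle A,g_{\Lambda_B\setminus\Lambda}\rangle+\langle A^\circ-g_\Lambda,g_{\Lambda_A\setminus\Lambda}\rangle .$$

The first term is $O(\varepsilon^{2/3})$ by (2). So is the second, because $\|g_{\Lambda_A\setminus\Lambda}\|\le\|g_{\Lambda_A}-g_\Lambda\|\lesssim\varepsilon^{1/3}$. The term $\langle B,g_\Lambda\rangle$ is treated in the same way. ∎

We can now prove the main result.

**Theorem 10 (stability).** *Let $Z_1,\dots,Z_k$ be independent, centered and square integrable. Let $Y$ be uniform on $[0,1]$ and defined on the same probability space. If $\|Y-\frac12-\sum_iZ_i\|\le\varepsilon\le1$, then there is a digit partition $(\Lambda_1,\dots,\Lambda_k)$ with*

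$$\sum_{i=1}^k\|Z_i-g_{\Lambda_i}(Y)\|^2\lesssim\varepsilon^{2/3},\qquad\sum_{i=1}^k\big|\|Z_i\|^2-\|g_{\Lambda_i}\|^2\big|\lesssim\varepsilon^{2/3}.$$

*The implied constants are absolute. In particular, they do not depend on $k$.*

*Proof.* First let $\varepsilon>0$. For $I\subseteq\{1,\dots,k\}$, put $Z_I=\sum_{i\in I}Z_i$ and

$$A=\mathbb E(Y\mid Z_I),\qquad B=\mathbb E(Y\mid Z_{I^c})-\tfrac12 .$$

These variables are independent and bounded by $1$. They satisfy $\|A^\circ-Z_I\|\le\varepsilon$ and $\|A+B-Y\|\le3\varepsilon$. Proposition 9 yields a digit set $\Lambda(I)$ with

$$\|Z_I-g_{\Lambda(I)}\|^2+\big|\|Z_I\|^2-\|g_{\Lambda(I)}\|^2\big|\lesssim\varepsilon^{2/3}.\tag{17}$$

Let $T'=c_4\varepsilon^{-1/3}$, with $c_4$ a small absolute constant. If $T'<1$, the theorem is trivial. For $m\le T'$ and every $I$, (17) gives

$$\Big|\sum_{i\in I}2\pi m\operatorname{Im}\widehat Z_i(m)-\mathbf 1_{\Lambda(I)}(m)\Big|<\tfrac14 .$$

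So the $\{0,1\}$-valued set function $I\mapsto\mathbf 1_{\Lambda(I)}(m)$ is additive. Its total mass is $1$, because $\sum_iZ_i$ is within $\varepsilon$ of $g_{\mathbb N}$. It is therefore the point mass at some index $\sigma(m)$.

The color classes of $\sigma$ are restrictions of the digit sets $\Lambda(\{i\})$. By Lemma 1(1), $\sigma$ extends to a digit partition $(\Lambda_i)$. For every $I$, the digit set $\Lambda_I=\bigcup_{i\in I}\Lambda_i$ agrees with $\Lambda(I)$ on $[1,T']$. By Lemma 1(2), (17) remains true with $\Lambda_I$ in place of $\Lambda(I)$.

Averaging over independent random signs gives

$$\sum_i\|Z_i-g_{\Lambda_i}\|^2=\mathbb E_\pm\Big\|\sum_i\pm(Z_i-g_{\Lambda_i})\Big\|^2\le4\max_I\|Z_I-g_{\Lambda_I}\|^2\lesssim\varepsilon^{2/3}.$$

For the second estimate, apply (17) to $I=\{i:\|Z_i\|\ge\|g_{\Lambda_i}\|\}$ and to its complement.

If $\varepsilon=0$, apply the result along a sequence of positive bounds tending to $0$. The color of each fixed $m$ is eventually constant, and the limiting coloring is a digit partition by Lemma 1(1). ∎

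Combining Theorem 10 with (1) answers the first question of the introduction.

**Corollary 11 (linkages).** *For every $d\ge3$, $C\in\mathcal C_\Pi^d$ and $(\mathbf X,Y)\sim C$, there is a digit partition $(\Lambda_1,\dots,\Lambda_{d-1})$ with*

$$\sum_i\|r_i(X_i)-\tfrac12-g_{\Lambda_i}(Y)\|^2\lesssim\delta^{1/3},\qquad\sum_i\big|s_i-12\|g_{\Lambda_i}\|^2\big|\lesssim\delta^{1/3}.$$

Conversely, every digit partition occurs with $\delta=0$. Let $Z_i$ be the quantile function of $g_{\Lambda_i}$ evaluated at $X_i$, and put $Y=\frac12+\sum_iZ_i$.

Choosing $Y$ by an optimal coupling gives a quantitative form of Lewis's theorem, in the quadratic Wasserstein distance $d_2$.

**Corollary 12.** *Let $Z_1,\dots,Z_k$ be independent, centered and square integrable. If the law of their sum is within $d_2$-distance $\varepsilon\le1$ of the uniform law on $[-\frac12,\frac12]$, then $\sum_id_2(Z_i,g_{\Lambda_i})^2\lesssim\varepsilon^{2/3}$ for some digit partition.*

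The next example shows that the exponents in the first estimates of Theorem 10 and Corollary 11 are best possible. We do not claim optimality for the variance estimates or for Corollary 12.

**Example 13 (sharpness).** Let $X_1,X_2$ be independent and uniform, and put $U=\frac12(\mathbf 1\{X_1>\frac12\}+X_2)$. For small $t>0$, obtain $Y$ from $U$ by interchanging the intervals $(\frac12-t,\frac12)$ and $(\frac12,\frac12+t)$ by translation. Then $(X_1,X_2,Y)$ is distributed according to a linkage. Since $U$ is additive and $\|Y-U\|^2=2t^3$, we have $\delta\le24t^3$.

Let $\Gamma$ be the set of odd numbers, so that $g_\Gamma=\pm\frac14$. Direct computation gives

$$r_1(X_1)-\tfrac12=(1-8t^2)\,g_\Gamma(U),\qquad g_\Gamma(U)=g_\Gamma(Y)+h(Y),$$

where $h=\frac12(\mathbf 1_{(1/2-t,\,1/2)}-\mathbf 1_{(1/2,\,1/2+t)})$.

Let $\Lambda$ be any digit set. If $1\notin\Lambda$ or $2\in\Lambda$, then $\|g_\Lambda-g_\Gamma\|^2\ge1/(8\pi^2)$. Otherwise $\Gamma\subseteq\Lambda$ by Lemma 1, so $g_\Lambda-g_\Gamma$ has period $\frac12$. The squared distance from $h$ to the functions of period $\frac12$ is $t/4$. In either case, for small $t$,

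$$\|r_1(X_1)-\tfrac12-g_\Lambda(Y)\|^2\ge\frac t5\ge\frac{\delta^{1/3}}{15}.$$

Adding independent, irrelevant covariates gives the same conclusion for every $d\ge3$.

## 4. Quantile Regression

We now allow arbitrary dependence among the covariates. For $C\in\mathcal C^d$ and $(\mathbf X,Y)\sim C$, let $Q_C^\tau(\mathbf x)$ be the conditional $\tau$-quantile of $Y$. Let $\bar Q_C(\tau)=\mathbb E\,Q_C^\tau(\mathbf X)$ be the average quantile function studied in [7]. Define

$$s(C)=12\operatorname{Var}r_C(\mathbf X),\qquad\gamma(C)=12\int_0^1\big\|Q_C^\tau(\mathbf X)-r_C(\mathbf X)-\bar Q_C(\tau)+\tfrac12\big\|^2\,d\tau .$$

The number $s(C)$ is the correlation ratio. The number $\gamma(C)$ measures how far the quantile curves are from being parallel. It vanishes exactly when $Y-r_C(\mathbf X)$ is independent of $\mathbf X$, and we then call $C$ *homoscedastic*. Put

$$\mathcal S=\{12\|g_\Lambda\|^2:\ \Lambda\text{ is a digit set}\}.$$

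**Lemma 14.** *The set $\mathcal S$ is compact, has Lebesgue measure zero, and does not meet $(\frac14,\frac34)$.*

*Proof.* By Lemma 1, the digit sets form a closed subset of $\{0,1\}^{\mathbb N}$. Since $\Lambda\mapsto\|g_\Lambda\|^2$ is continuous, $\mathcal S$ is compact.

Let $\mathcal S_1$ consist of the values with $1\in\Lambda$. The complement of such a set is either empty or equal to $n\Lambda'$, where $n\ge2$ and $\Lambda'$ is a digit set containing $1$. Thus

$$\mathcal S=\mathcal S_1\cup(1-\mathcal S_1),\qquad\mathcal S_1=\{1\}\cup\bigcup_{n\ge2}(1-n^{-2}\mathcal S_1)\subseteq[\tfrac34,1].$$

As $\sum_{n\ge2}n^{-2}<1$, the set $\mathcal S_1$ has measure zero. ∎

**Theorem 15 (nearly parallel quantile curves).** *For every $d\ge2$ and $C\in\mathcal C^d$, there is a digit set $\Lambda$ with*

$$\|r_C(\mathbf X)-\tfrac12-g_\Lambda(Y)\|^2\lesssim\gamma(C)^{1/3},\tag{18}$$

*and this exponent is best possible. Moreover:*

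1. *$\gamma(C)\gtrsim\operatorname{dist}(s(C),\mathcal S)^3$.*
2. *The correlation ratios of the homoscedastic copulas in $\mathcal C^d$ form exactly the set $\mathcal S$.*
3. *If $s=s(C)\in[\frac14,\frac34]$, then*
$$\gamma(C)\ge\frac3{\pi^2}\cos^2\big(\pi\sqrt{s/3}\big)\cos^2\big(\pi\sqrt{(1-s)/3}\big).$$

*Proof.* Let $U$ be uniform and independent of $\mathbf X$. We may take $Y=Q_C^U(\mathbf X)$. The variables

$$Z_1=r_C(\mathbf X)-\tfrac12,\qquad Z_2=\bar Q_C(U)-\tfrac12$$

are the main effects of $\mathbf X$ and $U$. They are independent and centered, and

$$\gamma(C)=12\|Y-\tfrac12-Z_1-Z_2\|^2=1-s(C)-12\|Z_2\|^2 .$$

Theorem 10 gives (18) and assertion 1. Lemma 3 gives assertion 3, because $12\|Z_2\|^2\le1-s\le\frac34$.

By assertion 1 and Lemma 14, a homoscedastic copula has $s(C)\in\mathcal S$. Conversely, apply the construction following Corollary 11 to $(\Lambda,\Lambda^c)$. The copula of $(X_1,Y)$ is then homoscedastic, with correlation ratio $12\|g_\Lambda\|^2$.

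Finally, in Example 13 the response is increasing in $X_2$ for fixed $X_1$. So $X_2$ is the quantile level for the copula $C$ of $(X_1,Y)$, and $\gamma(C)=\delta$. This shows that the exponent in (18) is best possible. Both constructions extend to every $d$ by adding irrelevant covariates. ∎

## Appendix A. Proofs for Section 2

*Proof of Lemma 1.* (1) Suppose that $\sigma$ comes from a chain. If $m\in\Gamma_l$ is a multiple of $N$, then $\operatorname{lcm}(N,N_{l-1})$ divides $m$ and lies in $\Gamma_l$. These least common multiples are totally ordered by divisibility. Among the multiples of $N$ with color different from $\sigma(N)$, the smallest is therefore one of them and divides all the others.

Conversely, put $N_0=1$. Let $N_l$ be the smallest multiple of $N_{l-1}$ in $[1,T]$ whose color differs from $\sigma(N_{l-1})$, and let $N_l=\infty$ if there is none. The condition implies that $\sigma$ is constant on each $\Gamma_l\cap[1,T]$, so $\sigma$ extends. The last assertion of (1) holds because the condition at $N$ involves only the color class of $N$.

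(2) Apply this construction on all of $\mathbb N$ to $(\Lambda,\Lambda^c)$ and to $(\Lambda',\Lambda'^c)$. The two chains have the same members in $[1,T]$. If $N$ and $N'$ are their first members beyond $T$, then $\Lambda\triangle\Lambda'\subseteq N\mathbb N\cup N'\mathbb N$. Hence $\|g_{\Lambda\triangle\Lambda'}\|^2\le1/(6T^2)$. ∎

*Proof of Lemma 2.* (1) Write $S\equiv Y+R$ modulo $1$, with $|R|\le\frac12$ and $\|R\|\le\varepsilon$. Let $P$ be a trigonometric polynomial of degree less than $2M$ and $L^2$-norm $1$. Then

$$|P(S)-P(Y)|\le2|R|\,(\mathcal MP')(Y),$$

where $\mathcal M$ is the Hardy–Littlewood maximal operator on the circle. Since $\mathcal M$ is bounded on $L^2$ and $\|P'\|\le4\pi M$, we obtain $|\mathbb E[F(P(S)-P(Y))]|\lesssim M\varepsilon$. The assertion follows by duality.

(2) Let $f=\Phi(g_\Lambda,g_{\Lambda^c})$, viewed as a function on the circle. The increments of $g_\Lambda$ and $g_{\Lambda^c}$ are orthogonal. Hence, for $0\le s\le1$,

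$$\|f(\cdot+s)-f\|^2\le L^2\|g_{\mathbb N}(\cdot+s)-g_{\mathbb N}\|^2=L^2s(1-s).$$

Average over $s\in[0,1/M]$. The average of $|e(ms)-1|^2$ is at least $1$ for $|m|\ge M$, so Parseval's identity completes the proof. ∎
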